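# A doubling law for toll setting with heterogeneous users

Claude

*Autonomous unpublished manuscript*

**Abstract:** We ask how much a toll setter can gain from differences in the users' values of time. We consider the bilevel toll model with one origin-destination pair, nonnegative tolls and no congestion. Let $V$ be the optimal revenue when all users give money the weight 1, and let $p(\alpha)$ be the toll paid by a user who gives it the weight $\alpha$. We show that $\int_a^{2a}p\le V/2$ for every $a>0$. Conversely, every nonnegative, nonincreasing, left-continuous function obeying this law is a limit of payment functions of networks with optimal revenue at most $V$. This determines the largest relative value of heterogeneity, as a supremum over networks, for every population with a finite mean value of time. In particular, anonymous tolls can approach the revenue of class-specific tolls if and only if any two classes differ by a factor of at least two. As a by-product, we prove the conjecture of Labbé, Marcotte and Savard that the penalty factor 2 is exact for one origin-destination pair, provided that the lower bounds on tolls are nonpositive.

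**Keywords:** Pricing. Networks. Bilevel. Value of time. Exact penalty.

## 1 Introduction

In the toll model of Labbé, Marcotte and Savard [7], a leader prices some arcs of a network and the users travel on shortest paths. The last section of [7] proposes a multiclass version, in which a user of class $\alpha$ minimizes travel cost plus $\alpha$ times the toll. The leader cannot observe $\alpha$. It can, however, offer fast expensive routes alongside slow cheap ones, and let the users sort themselves. The present paper asks how far this sorting can go. Which payments can a single toll vector extract from the various classes, and how do they compare with what class-specific tolls would extract?

In the first part of the paper, we answer this question for one origin-destination pair and nonnegative tolls. Let $V$ be the optimal revenue from users of class 1, and let $p(\alpha)$ be the toll paid by class $\alpha$ under some toll vector. The function $p$ is nonincreasing and satisfies the *doubling law*

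$$\int_a^{2a}p(\alpha)\,d\alpha\le \frac V2\qquad\text{for all } a>0 .$$

In other words, doubling all tolls never raises the cost of a trip by more than half of the optimal revenue. Our main result is that, up to closure, there is no other restriction on $p$.

In the second part, we use this characterization to replace optimization over all networks by a linear program in the function $p$. For one origin-destination pair, the consequences include the following.

- Anonymous tolls can approach the revenue of class-specific tolls exactly when any two classes differ by a factor of at least 2.
- We identify all populations whose heterogeneity cannot be exploited on any network. An example is $\alpha$ uniform on $[1/2,1]$.
- If the classes lie within a factor $\rho$ of each other, we find the largest possible gain over the revenue guaranteed by rescaling single-class tolls. It is at most $1+\frac12\log_2\rho$, with equality when $\rho$ is a power of 2.
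- For every population, anonymous tolls can approach a fraction $1/\ln4\approx0.721$ of the class-specific revenue on suitable networks. For a lognormal population with parameter $\sigma$, they never exceed the fraction $1/\ln 4+0.01/\sigma^2$.

We also observe that the penalized bilinear program of [7] is itself a multiclass model, with $\alpha$ uniform on an interval. The doubling law then settles the conjecture of [7, Section 3.3] on the penalty factor 2, for nonnegative or unrestricted tolls.

Marcotte, Savard and Schoeb [8] designed a hybrid algorithm for the multiclass model. We know of no earlier description of the payments that this model can produce. The elementary bound $\alpha p(\alpha)\le V$ underlies the single-price analyses of Balcan, Blum and Mansour [1] and of Briest, Hoefer and Krysta [2], and gives the factor $1+\ln\rho$ in the third item above. Integrating payments along a ray of prices is a standard device; see Myerson [9] and Chawla, Teng and Tzamos [4, Lemma 3.1]. Cristi and Schröder [5] proved that the leader extracts the whole surplus on series-parallel networks, which implies that heterogeneity brings no gain there.

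The closest work is that of Roch, Marcotte and Savard [10]. They obtained a $(1+\frac12\log_2 m)$-approximation for the single-class problem with $m$ toll arcs, and a recursive family of networks on which their analysis is tight. They certify the optimal tolls on a path by two "descendant" paths with no common toll arc, and a related two-path structure appears in path auctions [6]. For nonnegative tolls, the doubling inequality can be extracted from their certificate, although they do not state it. We give a short direct proof that also covers subsidies. The main new step is the converse, which constructs a network for every admissible payment function.

The paper is organized as follows. Section 2 introduces the model. Section 3 proves the doubling law and its converse, and Section 4 derives their consequences. Section 5 works out a small example, and Section 6 concludes.

## 2 The multiclass model

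Let $G=(N,A)$ be a directed graph with nonnegative arc costs $c$. The arcs are partitioned into toll arcs $A_1$ and toll-free arcs $A_2$. One unit of demand travels from $s$ to $t$. A toll vector $T$ is defined on $A_1$ and extended by zero to $A_2$. Unless stated otherwise, tolls are nonnegative and there is a single origin-destination pair.

Paths are simple, and $c(P)$ and $T(P)$ denote the cost and the toll of a path $P$. We write $\gamma(T)$ for the length of a shortest $s$–$t$ path with respect to $c+T$.

**Assumption 1** *Every node is reachable from $s$, and some $s$–$t$ path is toll-free.*

The optimal single-class revenue is

$$V=\max\{T(P): T\ge0,\ P\text{ is a shortest $s$–$t$ path for }c+T\}.$$

It is at most $\pi=\gamma(\infty)-\gamma(0)$, where $\gamma(\infty)$ is the cost of a shortest toll-free path.

A user of class $\alpha>0$ minimizes $c(P)+\alpha T(P)$, so that her value of time is $1/\alpha$. As in [7], ties are broken in favour of the leader. We denote by $p_T(\alpha)$ the toll that she pays, and call $p_T$ the *profile* of $T$. The function $\alpha\mapsto\gamma(\alpha T)$ is concave and piecewise linear, and $p_T$ is its left derivative. Hence $p_T$ is nonincreasing and left-continuous, and

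$$\int_a^b p_T(\alpha)\,d\alpha=\gamma(bT)-\gamma(aT).\tag{1}$$

Since class $\alpha$ reacts to $T$ as class 1 reacts to $\alpha T$, we also have

$$\alpha\,p_T(\alpha)\le V .\tag{2}$$

The population is described by a distribution function $H$ on $(0,\infty)$, which may have atoms.

**Assumption 2** *The mean value of time $E(H)=\int dH(\alpha)/\alpha$ is finite.*

The leader's problem is

$$\mathrm{Rev}(H)=\sup_{T\ge0}\int p_T\,dH .$$

There are two natural benchmarks. A leader who could post a different toll vector for each class would collect $V/\alpha$ from class $\alpha$, hence $E(H)V$ in total. A leader who simply divides an optimal single-class toll vector by $x$ collects at least $V/x$ from each class $\alpha\le x$. Let

$$R(H)=\max_{x>0}H(x)/x .$$

This maximum exists, because $H(x)/x$ is upper semicontinuous and, by Assumption 2, tends to zero at both ends of $(0,\infty)$. We obtain

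$$R(H)\,V\le\mathrm{Rev}(H)\le E(H)\,V.\tag{3}$$

The following comparison will be used repeatedly.

**Lemma 1** *Let $\omega$ be a measure on $(0,\infty)$ such that $H(x)\le\omega((0,x])$ for all $x$. Then $\int p\,dH\le\int p\,d\omega$ for every nonnegative nonincreasing function $p$.*

**Proof.** Each level set $\{p>y\}$ is empty or an interval with left endpoint 0. Its $H$-measure is therefore at most its $\omega$-measure. Integrate over $y>0$. □

Taking for $\omega$ the Lebesgue measure multiplied by $R(H)$, and using (1), gives $\mathrm{Rev}(H)\le R(H)\pi$. The lower bound in (3) is thus an equality whenever $V=\pi$, and in particular on series-parallel networks [5, Theorem 4.1]. Our concern is the other extreme,

$$\Gamma(H)=\sup\ \mathrm{Rev}(H)/V,$$

where the supremum is taken over all networks with one origin-destination pair and $V>0$. By (3), $R(H)\le\Gamma(H)\le E(H)$.

## 3 The payments that tolls can induce

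Let $\mathcal P$ be the set of nonincreasing, left-continuous functions $p:(0,\infty)\to[0,\infty)$ such that

$$\int_a^{2a}p(\alpha)\,d\alpha\le\frac12\qquad\text{for all }a>0.\tag{4}$$

Taking $a=\alpha/2$ shows that every $p\in\mathcal P$ satisfies $\alpha p(\alpha)\le1$.

### 3.1 The doubling law

In the next proposition we allow subsidies. Fix a vector $l\le0$ of lower bounds, whose entries may be $-\infty$, and set $l_a=0$ on $A_2$. A toll vector $T$ is *feasible* if $T\ge l$ and $c+T$ has no negative cycle. The value $V$ is then defined by maximizing over feasible vectors. A *potential* for given arc lengths is a vector $\lambda$ such that $\lambda_j-\lambda_i$ is at most the length of each arc $(i,j)$.

**Proposition 1** *Let $l\le 0$, and suppose that $2T$ is feasible. Let $P$ be a shortest path for $c+T$. One can compute in polynomial time a feasible vector $T'$ such that $P$ is a shortest path for $c+T'$ and*

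$$T'(P)\ge 2\,[\gamma(2T)-\gamma(T)].$$

**Proof.** The vector $T$ is feasible, since it is the midpoint of $0$ and $2T$. Let $\mu$ and $\lambda$ be the distances from $s$ for $c+T$ and $c+2T$, respectively.

We use the auxiliary graph $G'$ of [7, Proposition 3]. It contains the toll-free arcs with their costs. For each arc $a=(i,j)$ of $P$ with $l_a>-\infty$, it also contains a reverse arc $(j,i)$ of length $-c_a-l_a$.

Along $P$ we have $\mu_i-\mu_j=-c_a-T_a\le-c_a-l_a$. Hence $\mu$ is a potential for $G'$, and $G'$ has no negative cycle. By Assumption 1, the length $L$ of a shortest $s$–$t$ path in $G'$ is finite. By duality, $G'$ has a potential $\nu$ with $\nu_t-\nu_s=L$. For each toll arc $a=(i,j)$, set

$$T'_a=\begin{cases}\nu_j-\nu_i-c_a&\text{if }a\in P,\\ \max\{0,\ \nu_j-\nu_i-c_a\}&\text{otherwise.}\end{cases}$$

The reverse arcs ensure that $T'\ge l$, and that $\nu_j-\nu_i=c_a$ on the toll-free arcs of $P$. Thus $\nu$ is a potential for $c+T'$ that is tight along $P$. It follows that $T'$ is feasible, that $P$ is a shortest path for $c+T'$, and that $T'(P)=L-c(P)$.

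It remains to bound $L$. For $a=(i,j)\in P$, let $r_a=c_a+2T_a-\lambda_j+\lambda_i\ge0$. A toll-free arc $(i,j)$ has length at least $\lambda_j-\lambda_i$. The reverse of an arc $a=(i,j)\in P$ has length

$$-c_a-l_a\ge-c_a-2T_a=\lambda_i-\lambda_j-r_a .$$

A simple path of $G'$ uses each reverse arc at most once. Therefore

$$L\ge\lambda_t-\lambda_s-\sum_{a\in P}r_a=2\gamma(2T)-c(P)-2T(P).$$

Subtracting $c(P)$ and using $c(P)+T(P)=\gamma(T)$ completes the proof. □

We return to nonnegative tolls. Applying Proposition 1 to $aT$ and using (1) gives the law.

**Theorem 1** *In a network with one origin-destination pair, every toll vector $T\ge 0$ satisfies*

$$\int_a^{2a}p_T(\alpha)\,d\alpha\le V/2\qquad\text{for all }a>0.$$

*Hence $p_T/V\in\mathcal P$ whenever $V>0$.*

### 3.2 The law is the only restriction

It is easy to produce a prescribed profile with toll arcs in series, each with its own bypass. But the leader could then price the arcs separately and collect the entire surplus. The difficulty is to produce the profile while keeping the single-class revenue of *every* toll vector below 1.

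We place toll arcs along a line and allow the user to jump from any of them to any later one. The cost of a jump is a Legendre-type transform of the desired cost curve.

**Proposition 2** *Let $\eta>0$, let $n$ be a positive integer, and let $q\in\mathcal P$ take its values in $\{0,\eta,\dots,n\eta\}$. There is an acyclic network with at most $n^2$ toll arcs such that*

*(a) $V\le1$, even if negative tolls are allowed;*

*(b) the uniform toll $\eta$ has the profile $\max\{q-\eta,0\}$.*

**Proof.** We may assume that $q$ is not identically zero. Since $q(\alpha)\le1/\alpha$ and $q$ is left-continuous with finitely many values, there is a largest $\alpha^*$ with $q(\alpha^*)>0$. Define

$$\varphi(\beta)=\int_0^\beta q(\alpha)\,d\alpha,\qquad w(z)=\max_{\beta\ge0}\ \{z\varphi(\beta)-\eta\beta\}\quad(z>0).$$

The maximum exists because $\varphi$ is continuous and bounded. Taking $\beta=0$ shows that $w\ge0$.

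*The network.* Let $X=\{i/j:0\le i\le j,\ 1\le j\le n\}$. For each $x\in X$ with $0<x<1$, create a toll arc $(x^-,x^+)$ of cost zero. Add the origin $s=0^+$ and the destination $t=1^-$. For all $x<y$ in $X$, create a toll-free arc $(x^+,y^-)$ of cost $w(y-x)$.

The $s$–$t$ paths correspond to the sequences $0=x_0<x_1<\dots<x_{r+1}=1$ in $X$. Such a path uses the $r$ toll arcs located at $x_1,\dots,x_r$, and its cost is $\sum_{i=0}^r w(x_{i+1}-x_i)$.

*Proof of (a).* We first show that

$$w(z+z')-w(z)-w(z')\le\frac{z+z'}2\qquad(z,z'>0).\tag{5}$$

Let $\beta$ attain the maximum defining $w(z+z')$. Using $\beta/2$ in the two other maxima, we get

$$w(z)+w(z')\ge(z+z')\,\varphi(\beta/2)-\eta\beta .$$

The left side of (5) is thus at most $(z+z')[\varphi(\beta)-\varphi(\beta/2)]$, and (5) follows from (4).

Now let $T$ be any toll vector, of any sign, and let $x_0<\dots<x_{r+1}$ be a shortest path for $c+T$. Omitting $x_i$, where $1\le i\le r$, gives another path. By (5), the toll at $x_i$ satisfies

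$$T_{x_i}\le w(x_{i+1}-x_{i-1})-w(x_i-x_{i-1})-w(x_{i+1}-x_i)\le\frac{x_{i+1}-x_{i-1}}2 .$$

The sum over $i$ telescopes to $(x_{r+1}+x_r-x_1-x_0)/2\le1$.

*Proof of (b).* Let $T$ be the uniform toll $\eta$. We have $w(z)\ge z\varphi(\alpha)-\eta\alpha$ for every $z$, and the jumps of a path add up to 1. A path with $r$ toll arcs therefore costs class $\alpha$ at least

$$\varphi(\alpha)-(r+1)\eta\alpha+r\eta\alpha=\varphi(\alpha)-\eta\alpha .$$

Let $\alpha\le\alpha^*$, and write $q(\alpha)=j\eta$ with $1\le j\le n$. The function $\beta\mapsto\varphi(\beta)/j-\eta\beta$ is nondecreasing up to $\alpha$ and nonincreasing afterwards. Hence $w(1/j)=\varphi(\alpha)/j-\eta\alpha$, and the path through the points $i/j$ meets the lower bound. Thus $\gamma(\alpha T)=\varphi(\alpha)-\eta\alpha$ on $(0,\alpha^*]$. Taking left derivatives gives $p_T=q-\eta$ on this interval.

Similarly, the maximum defining $w(1)$ is attained at $\alpha^*$. So the toll-free arc $(s,t)$ has cost $\gamma(\alpha^*T)$. The nondecreasing function $\gamma(\alpha T)$ is therefore constant beyond $\alpha^*$, and $p_T=0$ there. □

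**Theorem 2** *For every $p\in\mathcal P$ and every positive integer $k$, there is an acyclic network with one origin-destination pair, at most $k^4$ toll arcs and $V\le1$, in which a uniform toll $T$ satisfies*

$$\min\{p(\alpha),k\}-2/k\ \le\ p_T(\alpha)\ \le\ p(\alpha)\qquad\text{for all }\alpha>0 .$$

*If $p$ takes finitely many values, all rational, and $\sup_a\int_a^{2a}p<1/2$, then $p$ is exactly the profile of a uniform toll in some network with $V\le1$.*

**Proof.** For the first claim, apply Proposition 2 with $\eta=1/k$, $n=k^2$ and $q=\min\{k,\lfloor kp\rfloor/k\}$. This function is nonincreasing, left-continuous and at most $p$, so it belongs to $\mathcal P$.

For the second claim, we may assume that $p$ is not identically zero, so that it is positive exactly on a bounded interval $(0,\alpha^*]$. Choose $\eta$ such that all values of $p$ are integer multiples of $\eta$. Let $q=p+\eta$ on $(0,\alpha^*]$ and $q=0$ elsewhere. If $\eta$ is small enough, then $q\in\mathcal P$ and Proposition 2 applies. □

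### 3.3 The case of several origin-destination pairs

The doubling law is specific to a single pair. With several pairs, each having the population $H$, let $p_T$ be the demand-weighted sum of the payments. Then (2) and (3) still hold, and (2) cannot be improved.

Indeed, take $\alpha_1<\dots<\alpha_n$ and one toll arc $(v,t)$ of cost zero. Join origin $s_k$ to $v$ at cost zero and to $t$ at cost $\alpha_k$. Give the pair $(s_k,t)$ the demand $1/\alpha_k-1/\alpha_{k+1}$, where $1/\alpha_{n+1}=0$. Then $V=1$, and the toll 1 collects $1/\alpha_k$ from class $\alpha_k$ for every $k$. Refining the grid of classes shows that, when the number of pairs is unrestricted, the supremum of $\mathrm{Rev}(H)/V$ is $E(H)$ for every $H$.

## 4 The value of heterogeneity

### 4.1 A linear program

**Theorem 3** *For every distribution $H$ satisfying Assumption 2,*

$$\Gamma(H)=\sup_{p\in\mathcal P}\int p\,dH .$$

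*Suppose that $H$ has classes $\alpha_1<\dots<\alpha_n$ with shares $h_1,\dots,h_n$, and let $\alpha_0=0$. Then $\Gamma(H)$ is the value of the linear program*

$$\begin{aligned}\max_p\quad&\sum_{i=1}^n h_ip_i\\ \text{subject to}\quad&\sum_{j\le i}p_j\,\big(\alpha_j-\max\{\alpha_{j-1},\alpha_i/2\}\big)^+\le\tfrac12\qquad i=1,\dots,n\\ &p_1\ge\dots\ge p_n\ge0 .\end{aligned}$$

**Proof.** Theorem 1 shows that $\Gamma(H)$ is at most the supremum. Conversely, let $p\in\mathcal P$ with $\int p\,dH>0$. The profiles of Theorem 2 converge pointwise to $p$ and are bounded by the integrable function $1/\alpha$. Their integrals thus converge to $\int p\,dH$. For large $k$, the corresponding networks have $0<V\le1$, by (2). Hence $\Gamma(H)\ge\int p\,dH$.

In the finite case, replace $p$ by the step function equal to $p_j=p(\alpha_j)$ on $(\alpha_{j-1},\alpha_j]$ and to zero beyond $\alpha_n$. This function is at most $p$ and has the same objective value. For such a step function, $a\mapsto\int_a^{2a}p$ is continuous and piecewise linear, and vanishes at $a=0$ and for large $a$. Its slope $2p(2a)-p(a)$ can decrease only at the points $\alpha_i/2$. It is therefore enough to impose (4) at these points, which gives the stated constraints. □

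**Remark:** The value $\Gamma(H)$ does not change if subsidies are allowed in both $\mathrm{Rev}(H)$ and $V$, provided that $c+\alpha T$ has no negative cycle for any class present. For the upper bound, set $p_T$ to zero where it is negative, and beyond the supremum of the support. If the resulting function is positive exactly on $(0,x]$, Proposition 1 bounds its integral over every interval $[a,2a]$ with $2a\le x$. If $2a>x$, the integral is at most the one over $[x/2,x]$. The lower bound follows from Proposition 2(a).

### 4.2 Separated classes

Call a set $S\subset(0,\infty)$ *separated* if $y\ge2x$ for all $x<y$ in $S$. Its *staircase* is the function

$$p_S(\alpha)=1/\min\{x\in S:x\ge\alpha\},$$

taken to be zero when no such $x$ exists.

Every staircase belongs to $\mathcal P$. If $(a,2a)$ contains no point of $S$, then $p_S\le1/(2a)$ on this interval. Otherwise it contains exactly one point $x$, and

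$$\int_a^{2a}p_S\le\frac{x-a}{x}+\frac{2a-x}{2x}=\frac12 .$$

**Proposition 3** *$\Gamma(H)=E(H)$ if and only if the support of $H$ is separated.*

**Proof.** If the support $S$ is separated, then $p_S(\alpha)=1/\alpha$ on $S$, and Theorem 3 gives $\Gamma(H)=E(H)$.

For the converse, let $p\in\mathcal P$ and $f(\alpha)=\alpha p(\alpha)\le1$. Let $x<y<2x$ and $r=y/x$. The law on $[y/2,y]$ gives $p(x)(x-y/2)+p(y)(y-x)\le1/2$. Therefore

$$\min\{f(x),f(y)\}\le\frac1{4-r-2/r}<1 .$$

Suppose that the support contains two points whose ratio lies in $(1,2)$. They then have compact neighbourhoods $I$ and $J$ such that this bound is at most $1-\delta$ on $I\times J$, where $\delta>0$ does not depend on $p$. It follows that $f\le1-\delta$ throughout $I$ or throughout $J$. Hence

$$\int p\,dH\le E(H)-\delta\min\Big\{\int_I\frac{dH}{\alpha},\ \int_J\frac{dH}{\alpha}\Big\},$$

and both integrals on the right are positive. □

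### 4.3 Concentrated populations

When the classes lie within a factor of two, two price levels suffice to attain the supremum in Theorem 3, the second being half of the first.

**Proposition 4** *If $H$ is supported in $[b/2,b]$, then*

$$\Gamma(H)=\max_{b/2\le x\le b}\frac{1+H(x)}{2x}.$$

**Proof.** Let $m$ denote the maximum. For $x\in[b/2,b]$, the staircase of $\{x,2x\}$ earns

$$\frac{H(x)}x+\frac{1-H(x)}{2x}=\frac{1+H(x)}{2x},\tag{6}$$

so that $\Gamma(H)\ge m$.

Conversely, let $a=1/(2m)$. We have $H(x)\le x/a-1$ on $[b/2,b]$. Thus $H$ is everywhere at most the distribution function of the uniform law on $[a,2a]$. By Lemma 1 and (4), every $p\in\mathcal P$ satisfies $\int p\,dH\le1/(2a)=m$. □

**Proposition 5** *The equality $\mathrm{Rev}(H)=R(H)V$ holds on every network with one origin-destination pair if and only if there exists $b>0$ such that*

$$H(b)=1\qquad\text{and}\qquad H(x)\le\max\{0,\ 2x/b-1\}\quad\text{for all }x\le b .$$

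**Proof.** By (3), the equality holds on every network exactly when $\Gamma(H)=R(H)$. If $b$ is as stated, Proposition 4 gives $\Gamma(H)=1/b\le R(H)$.

Conversely, suppose that $\Gamma(H)=R(H)=H(b)/b$. For $y\ge2b$, the staircase of $\{b,y\}$ earns $R(H)+[H(y)-H(b)]/y$. Hence $H(y)=H(b)$ for all such $y$, and $H(b)=1$. Now (6) is at most $1/b$ for every $x\in[b/2,b]$. This gives $H(x)\le2x/b-1$ on that interval, and in particular $H(b/2)=0$. □

### 4.4 Dispersed populations

**Proposition 6** *Write $\rho\ge1$ as $\rho=2^j\theta$, with $j$ an integer and $1\le\theta<2$. Over all distributions supported in $[a,\rho a]$,*

$$\max_H\frac{\Gamma(H)}{R(H)}=\frac{j+1+\theta}2\le1+\tfrac12\log_2\rho .$$

**Proof.** Let $b=\rho a$. Let $\omega$ be $R(H)$ times the sum of an atom of mass $a$ at $a$ and the Lebesgue measure on $(a,b]$. By Lemma 1, every $p\in\mathcal P$ satisfies

$$\int p\,dH\le R(H)\Big[a\,p(a)+\int_a^b p\Big].\tag{7}$$

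Applying (4) $j$ times gives $\int_{\theta a}^bp\le j/2$. Applying it once more, on $[\theta a/2,\theta a]$, gives

$$\int_a^{\theta a}p\le\tfrac12-(1-\theta/2)\,a\,p(a).$$

Since $ap(a)\le1$, the bracket in (7) is at most $(j+1+\theta)/2$.

If $H(x)=x/b$ on $[a,b]$, with an atom at $a$, then (7) is an equality. For the staircase of $\{a,2a,4a,\dots\}$, the bracket equals $1+j/2+(\theta-1)/2$, so the bound is attained. The last inequality of the statement follows from $\theta-1\le\log_2\theta$. □

With an unrestricted number of origin-destination pairs, Section 3.3 and (7), applied to $p=1/\alpha$, give the value $1+\ln\rho$ instead.

We next compare $\Gamma(H)$ with the class-specific benchmark $E(H)$.

**Proposition 7** *Every $H$ satisfies $\Gamma(H)\ge E(H)/\ln4$. Suppose that, under the probability measure $dH(\alpha)/(\alpha E(H))$, the variable $\ln\alpha$ has a twice continuously differentiable density $g$. Then*

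$$\frac{\Gamma(H)}{E(H)}\le\frac1{\ln4}+\frac{(\ln2)^2}{48}\int|g''| .$$

*In particular, if $\ln\alpha$ is normal with variance $\sigma^2$ under $H$, this ratio is at most $1/\ln4+0.01/\sigma^2$.*

**Proof.** The function $1/(\alpha\ln4)$ belongs to $\mathcal P$, which proves the first claim.

Let $p\in\mathcal P$ and $u(y)=e^yp(e^y)\in[0,1]$. Then $\int p\,dH=E(H)\int ug$. Let a bar denote the moving average over a centred interval of length $\ln2$. The law (4) says that $\bar u\le1/\ln4$, so that

$$\int u\bar g=\int\bar ug\le1/\ln4 .$$

Taylor's formula with integral remainder gives $\int|g-\bar g|\le\frac{(\ln2)^2}{24}\int|g''|$. Since $\int(g-\bar g)=0$ and $0\le u\le1$, we have $\int u(g-\bar g)\le\frac12\int|g-\bar g|$. Adding the bounds on $\int u\bar g$ and $\int u(g-\bar g)$ proves the second claim.

In the lognormal case, $g$ is a normal density with variance $\sigma^2$, and $\int|g''|=4/(\sigma^2\sqrt{2\pi e})<0.97/\sigma^2$. □

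### 4.5 The exact penalty factor

We now allow lower bounds $l\le0$, as in Proposition 1. In [7], the single-class problem is turned into a bilinear program by penalizing the duality gap of the lower level. This program, which also underlies the heuristics of [3], reads

$$\begin{aligned}V(K)=\sup_{T,x,\lambda}\quad&Tx-K\big[(c+T)x-(\lambda_t-\lambda_s)\big]\\ \text{subject to}\quad&T\ge l,\quad x\text{ is a unit $s$–$t$ flow},\quad\lambda\text{ is a potential for }c+T .\end{aligned}$$

Let $K\ge1$, and fix a feasible $T$. The best $\lambda$ has $\lambda_t-\lambda_s=\gamma(T)$, and the best $x$ is a shortest path for $c+(1-1/K)T$. By (1), the objective becomes

$$K\big[\gamma(T)-\gamma((1-1/K)T)\big]=K\int_{1-1/K}^1p_T(\alpha)\,d\alpha.\tag{8}$$

The penalized program is therefore the multiclass problem with $\alpha$ uniform on $[1-1/K,1]$. A penalty that is too small acts as a population that is heterogeneous enough to be sorted.

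**Proposition 8** *For one origin-destination pair and $l\le0$, we have $V(K)=V$ for every $K\ge2$. If $K>2$, every optimal solution of the penalized program has zero duality gap.*

**Proof.** Solutions with zero gap show that $V(K)\ge V$. By (8) and Proposition 1, applied to $T/2$, we have $V(2)\le V$. For $K\ge2$, a solution with gap $\delta\ge0$ thus has value at most $V-(K-2)\delta$. □

This is the conjecture of [7, Section 3.3] for nonpositive lower bounds. The example of Section 5 shows that the constant 2 is optimal. The restriction on $l$ is needed: a free-of-cost toll arc with lower bound 1, in parallel with a toll-free arc of cost $1-\delta$, has $V=0$ and $V(K)\ge1-K\delta$.

**Remark:** A continuum of classes was suggested in [7] as a way of smoothing the problem. With nonnegative tolls and $\alpha$ uniform on $[1/2,1]$, this smoothing leaves the optimal value unchanged. Moreover, Proposition 1 converts any multiclass solution into a single-class solution that earns at least as much. The smoothed problem thus inherits the strong NP-hardness proved in [10].

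## 5 A numerical example

Consider the network with nodes $1,2,3,4$, origin 1 and destination 4. The toll arcs $(1,2)$ and $(3,4)$ have cost zero. The toll-free arcs $(2,3)$, $(1,3)$, $(2,4)$ and $(1,4)$ have costs 0, 2, 2 and 5, respectively.

The path 1–2–3–4 can be shortest only if both tolls are at most 2, and any other path earns at most 3. The tolls $(2,2)$ are therefore optimal and $V=4$, with or without subsidies.

Let the classes $\alpha=2$ and $\alpha=3$ have equal shares. Under the tolls $(1,1)$, the first class takes 1–2–3–4 and pays 2, while the second takes 1–2–4 and pays 1. The revenue $3/2$ lies strictly between $R(H)V=4/3$ and $E(H)V=5/3$. Proposition 4 gives $\Gamma(H)=3/8$, so no network with one origin-destination pair and $V=4$ does better.

Under the tolls $(3,3)$, the path 1–2–3–4 has length 6, while $\gamma(T)=5$. Its penalized value is $6-K$, which exceeds $V$ for every $K<2$.

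Table 1 gives the three benchmarks for several populations. Finite sets of classes have equal shares.

| population | $R(H)$ | $\Gamma(H)$ | $E(H)$ | Proposition |
|---|---|---|---|---|
| $\alpha$ uniform on $[1,2]$ | $1/2$ | $1/2$ | $0.693$ | 5 |
| $1/\alpha$ uniform on $[1,2]$ | $1$ | $9/8$ | $3/2$ | 4 |
| $\alpha\in\{2,3\}$ | $1/3$ | $3/8$ | $5/12$ | 4 |
| $\alpha\in\{1,2\}$ | $1/2$ | $3/4$ | $3/4$ | 3 |
| $H(x)=x/4$ on $[1,4]$ | $1/4$ | $1/2$ | $0.597$ | 6 |
| lognormal, $\sigma=1$, $E(H)=1$ | $0.313$ | between $0.721$ and $0.732$ | $1$ | 7 |

Table 1: Revenue per unit of $V$ guaranteed by rescaled tolls ($R$), approachable by anonymous tolls ($\Gamma$), and obtained by class-specific tolls ($E$).

## 6 Conclusion and extensions

For one origin-destination pair, a single family of linear inequalities describes, up to closure, the payments that anonymous tolls can extract from users with different values of time. The same inequalities account for the penalty factor 2 conjectured in [7].

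Several questions remain open. We have determined $\Gamma(H)$ as a supremum, and have not shown that a finite network attains it in general. For a fixed number $k\ge2$ of origin-destination pairs, Section 3.3 shows that any $k$ classes can be perfectly sorted, but we do not know the set of all achievable profiles. Finally, our arguments rely on constant arc costs, and it would be interesting to know whether a comparable law holds under congestion.
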